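# Which Vehicle Should Carry Which Sensor? Rate Bounds for Cooperative Source Seeking on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast $n$ networked vehicles can find a source in $\mathbb R^m$ when a given stock of $n$ low-rank sensors may be distributed among them at will. We consider the averaged extremum seeking dynamics for quadratic fields with a common maximizer. On directed graphs, each vehicle may lower its own gain and use a local washout filter. For every strongly connected weighted digraph, we bound the best rate from both sides by one scalar profile of the graph and the gain limits. For sensors of bounded rank and spread, both bounds evaluate this profile at a constant multiple of $m$. For tight stocks of rank-one sensors, the best rate is bounded below independently of $n$ on all balanced graphs with weights at least one. For large networks and sufficient gain, it has order $m^{-2}$ on the undirected ring and $m^{-1}$ on the directed ring. The main tool is a Kadison–Singer argument for inverses of nonsymmetric matrices.

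## 1 Introduction

In the cooperative source seeking problem of Li, You and Song (2019), each vehicle measures one scalar field. No field determines the source by itself, and the vehicles compensate by following their neighbors. On undirected graphs, their analysis rests on the smallest eigenvalue of a matrix $M$, the sum of a graph Laplacian and the block diagonal matrix of the field curvatures. The pairing of vehicles with sensors is taken as given. It is, however, a design choice. If vehicles with similar sensors are neighbors on a ring, this eigenvalue can be $O(n^{-2})$, so any guarantee that ignores the pairing must deteriorate with the network size. We ask what the *best* pairing achieves.

The first difficulty is that the sensors are given and need not be aligned with common axes. The problem therefore does not split into scalar problems, and different parts of the graph compete for the same sensors.

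The second is that $M$ is nonsymmetric on a directed graph. Comparisons in the semidefinite order then see only the symmetrized graph, which can lose a factor of order $m$ in the rate.

We introduce a profile $\Lambda_k$, computed by a scalar fixed-point iteration that does not involve the sensors. The rate is measured by the smallest singular value of $M$, and $\sigma^*$ denotes its best value over assignments and admissible gains. For a tight stock of rank-one sensors, our main results give

$$\tfrac12\,\Lambda_{C_0m}\ \le\ \sigma^*\ \le\ 16\,\Lambda_{m/16}\tag{1}$$

on every strongly connected digraph, where $C_0$ is an absolute constant. The upper bound holds even for rank-one sensors of the same strength that are designed for the graph. Li et al. remark that directed graphs are usually slower. By (1), for large $m$ and sufficient gain, deleting one direction of every link of a long ring *raises* the best rate by a factor of order $m$.

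Matrices of the form $M$ also govern distributed estimation (Kar and Moura, 2011; Khan and Jadbabaie, 2011) and network flows for linear equations (Shi, Anderson and Helmke, 2017), where the allocation of measurements is given. For coordinate sensors, $M$ splits into scalar matrices related to the grounded Laplacians of Pirani and Sundaram (2016). The interaction of data and topology has been studied in social learning (Jadbabaie, Molavi and Tahbaz-Salehi, 2013) and decentralized training (Le Bars et al., 2023). Closest in its question is the preprint *Information Placement and Collective Inference in Networks*, which relocates fixed measurements on a fixed graph and compares finite-round reconstruction errors. We know of no published two-sided bound on the best rate for a given stock on general digraphs.

Our lower bound uses the theorem of Marcus, Spielman and Srivastava (2015), applied by repeated halving as in Nitzan, Olevskii and Ulanovskii (2016). The closest nonsymmetric application that we know is the reordering of Gauss–Seidel iterations by Oswald and Zhou (2017). The new step here is to control the inverse of a nonsymmetric matrix throughout the halving. Our upper bound extends to matrix weights the classical idea of estimating trapping by the number of distinct sites that a random walk visits (Rosenstock, 1970). The lower bound is an existence result, and $C_0$ is large.

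Section 2 formulates the problem. Section 3 states and proves the bounds, Section 4 gives exactly solvable examples, and Section 5 concludes. The rounding lemma is proved in the appendix.

**Notation.** A prime denotes transposition, and $\operatorname{sym}A=(A+A')/2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma(A)$ for the smallest singular value, and $\preceq$ for the semidefinite order. Inequalities $\le$ between vectors or matrices are entrywise. The symbol $\asymp$ denotes equality up to constant factors.

## 2 Problem Formulation

### 2.1 The sensor assignment problem

There are $n\ge2$ sensors. Sensor $j$ measures the field

$$f_j(z)=c_j-\tfrac12(z-z^*)'H_j(z-z^*),\qquad z\in\mathbb R^m,\quad H_j\succeq0.$$

Thus the source $z^*$ maximizes every field, as in both motivating examples of Li et al. (fire source seeking and recovery of an initial state). An *assignment* is a permutation $\pi$, under which vehicle $i$ carries sensor $\pi(i)$.

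**Assumption 1.** The stock satisfies $\bar H:=\frac1n\sum_jH_j\succeq I$. Moreover, $\operatorname{rank}H_j\le r$ and $\operatorname{tr}H_j\le\nu m$ for all $j$.

The first condition is a normalization of $\sum_jH_j\succ0$. We call $\nu\ge1$ the *spread*. A stock is *tight* if $\bar H=I$ and every $H_j$ has rank one and trace $m$, so that $r=\nu=1$.

### 2.2 Networked multi-vehicle systems

Let $a_{ij}\ge0$ be the weight with which vehicle $i$ senses vehicle $j$, and let $\mathcal L$ be the Laplacian of this graph.

**Assumption 2.** The graph is strongly connected.

Averaging turns the extremum seeking term of Li et al. into a multiple of the local gradient. Their integrator is unnecessary when the fields share a maximizer, and we omit it. We study the averaged system

$$\begin{aligned}\dot z_i&=\alpha\sum_ja_{ij}(z_j-z_i)-b_iH_{\pi(i)}(z_i-z^*)-hq_i,\\ \dot q_i&=\dot z_i-hq_i,\qquad q_i(0)=0.\end{aligned}\tag{2}$$

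Here $\alpha>0$ is fixed, and $b_i\in[0,\bar b_i]$ is a local gain with a given limit $\bar b_i>0$. The state $q_i$ is the output of a washout filter with parameter $h\ge0$. It is driven by the vehicle's own velocity and needs no absolute position.

Let $\xi>0$ satisfy $\xi'\mathcal L=0$, and put $\Xi=\operatorname{diag}(\xi)$. Define

$$L=\alpha\,\Xi^{1/2}\mathcal L\,\Xi^{-1/2},\qquad M=L\otimes I_m+\operatorname{diag}(b_1H_{\pi(1)},\dots,b_nH_{\pi(n)}).$$

The off-diagonal entries of $L$ are nonpositive. Since $\Xi\mathcal L$ has zero row and column sums, $\operatorname{sym}L\succeq0$. The kernels of $L$, $L'$ and $\operatorname{sym}L$ are all spanned by $\zeta=\Xi^{1/2}\mathbf 1$. On balanced graphs, $L=\alpha\mathcal L$.

We measure the error by $x=(\Xi^{1/2}\otimes I)(z-\mathbf 1\otimes z^*)$ and scale $q$ in the same way. Then $\dot x=-Mx-hq$.

### 2.3 The objective of this work

The next lemma shows that $\sigma(M)$ is, up to constants, the exponential rate attainable with bounded overshoot. The filter is the selective frequency damping of Åkervik et al. (2006). The proof uses a corrected energy, as in hypocoercivity (Dolbeault, Mouhot and Schmeiser, 2015).

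**Lemma 1.** If $0<h\le\sigma(M)$, then $\|x(t)\|\le4e^{-ht/28}\|x(0)\|$. Conversely, suppose that for some $h\ge0$ and $\rho>0$ all solutions satisfy $\|x(t)\|\le Ce^{-\rho t}\|x(0)\|$. Then $\rho\le C\sigma(M)$.

*Proof.* Put $y=x-q$ and $p=x+y$, so that $\dot y=hq$ and $\dot p=-Mx$. Let

$$E=\|x\|^2+\|y\|^2=\tfrac12(\|p\|^2+\|q\|^2),\qquad V=E+\tfrac h2\,y'M^{-1}p.$$

Since $h\|M^{-1}\|\le1$, we have $|V-E|\le E/\sqrt2$. Also $\dot E\le-2h\|q\|^2$ and $4y'x=\|p\|^2-\|q\|^2$. Hence

$$\dot V\le-h\left(\tfrac18\|p\|^2-\tfrac12\|p\|\|q\|+\tfrac{15}8\|q\|^2\right)\le-\tfrac h8E\le-\tfrac h{14}V.$$

The first claim follows from $E(0)=2\|x(0)\|^2$.

For the converse, integration gives $M\int_0^\infty x\,dt=2x(0)$ if $h>0$, and $M\int_0^\infty x\,dt=x(0)$ if $h=0$. In both cases $M$ is invertible and $\|M^{-1}\|\le C/\rho$. ∎

Our objective is to estimate

$$\sigma^*=\max\{\sigma(M):\ \pi\text{ a permutation},\ 0\le b_i\le\bar b_i\}.$$

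On undirected graphs, $\sigma(M)=\lambda_{\min}(M)$. The full gains $b_i=\bar b_i$ are then optimal, and $h=0$ gives exactly this rate. With equal gains it is the constant $\lambda_1$ of Li et al.

## 3 Sensor Assignment Design

### 3.1 The profile and the main results

For a nonzero vector $d\ge0$, put $D=\operatorname{diag}(d)$ and $G(d)=(L+D)^{-1}$. Since $L+D$ is a nonsingular irreducible M-matrix, $G(d)$ is entrywise positive and nonincreasing in $d$. Call $d$ *$k$-admissible* if

$$d_i\le\Phi_i(d):=\min\left\{\bar b_i,\ \frac1{k\,G_{ii}(d)}\right\}\quad\text{for all }i.$$

**Lemma 2.** For $0<k<n$ there is a largest $k$-admissible vector $d^*$. It satisfies $d^*=\Phi(d^*)$, and the iteration $d\leftarrow\Phi(d)$ started at $\bar b$ decreases to it.

*Proof.* The adjugate of $L$ is a positive multiple of $\zeta\zeta'$. For $d_i=t/\zeta_i^2$, Cramer's rule therefore gives $d_iG_{ii}(d)\to1/n$ as $t\downarrow0$. Hence admissible vectors exist.

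The map $\Phi$ is continuous and nondecreasing, and $\Phi(\bar b)\le\bar b$. Its iterates from $\bar b$ thus decrease and dominate every admissible vector. Their limit is a nonzero fixed point. ∎

We define the *profile* by

$$\Lambda_k=\sigma(L+D^*)=1/\|G(d^*)\|,$$

and set $\Lambda_k=0$ for $k\ge n$. By monotonicity, $\Lambda_k\ge\sigma(L+D)$ for every $k$-admissible $d$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and put $C_0=4000^3$. For every $\delta\in(0,1]$ and $k\ge C_0\nu m/\delta^3$, there are an assignment and gains $b_i\in[0,\bar b_i]$ such that

$$\sigma(M)\ge\frac{\Lambda_k}{1+\delta}.$$

**Proposition 2.** Let Assumption 2 hold. Let $H_1,\dots,H_n\succeq0$ be any matrices of rank at most $r$ and trace at most $\nu m$, where $\nu\ge1$. For every assignment and all gains $b_i\in[0,\bar b_i]$,

$$\sigma(M)\le16\,\nu\,\Lambda_{m/(16r)}.$$

Together these give (1). The sensors enter the bounds only through $m$, $r$ and $\nu$, and no constant depends on the graph. For bounded $r$ and $\nu$, the bounds determine $\sigma^*$ up to a constant factor whenever the profile changes by at most a constant factor between the two scales.

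To interpret the profile, let the graph be vertex-transitive and let $\bar b_i=b$. Then $d^*$ is constant by uniqueness. Since $\sigma(L+dI)=d$, we obtain

$$\Lambda_k=\max\{d\in(0,b]:\varphi(d)\le1/k\},\qquad\varphi(d):=d\,[(L+dI)^{-1}]_{ii}.\tag{3}$$

The quantity $1/\varphi(d)=\sum_jG_{ij}/G_{jj}$ is the expected number of distinct vehicles visited by the random walk with generator $-L$, killed at rate $d$. Thus, when the gain limit is not binding, $1/\Lambda_k$ is the time scale on which this walk meets $k$ different vehicles.

### 3.2 Convergence analysis

Both proofs use the following walk expansion, which is familiar from lattice gauge theory (Brydges, Fröhlich and Seiler, 1979).

**Lemma 3.** Let $A\in\mathbb R^{n\times n}$ have nonpositive off-diagonal entries and $\operatorname{sym}A\succ0$. Let $N_1,\dots,N_n\succeq0$ be $m\times m$ matrices, and put $Y_i=(I+N_i/A_{ii})^{-1}$. For a walk $\gamma=(i_0,\dots,i_p)$ whose consecutive vertices are distinct, define

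$$w_A(\gamma)=\prod_{t=0}^p\frac1{A_{i_ti_t}}\prod_{t=1}^p(-A_{i_{t-1}i_t}),\qquad Y(\gamma)=Y_{i_0}\cdots Y_{i_p}.$$

Then $R=(A\otimes I+\operatorname{diag}(N_i))^{-1}$ has the blocks

$$R_{ij}=\sum_{\gamma:i\to j}w_A(\gamma)Y(\gamma),\qquad\text{while}\qquad[A^{-1}]_{ij}=\sum_{\gamma:i\to j}w_A(\gamma).$$

In particular, $\|R_{ij}\|\le[A^{-1}]_{ij}$ and $\|R\|\le\|A^{-1}\|$.

*Proof.* Expand each inverse about its block diagonal. The scalar series converges because $A$ is a nonsingular M-matrix. It dominates the block series because $\|Y_i\|\le1$. ∎

The next lemma rounds the uniform fractional assignment $\theta^0_{ij}=1/n$ to a *matching*, that is, a zero-one array with at most one nonzero entry in each row and column.

**Lemma 4.** Let $A$, $J$ and $B_{ij}$ $(1\le i,j\le n)$ be real square matrices of the same size, with $J\succ0$, $\operatorname{sym}A\succeq J^2$ and $B_{ij}\succeq0$. Put $R(\theta)=(A+\sum_{ij}\theta_{ij}B_{ij})^{-1}$. Suppose that

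$$\operatorname{tr}\big(B_{ij}R(\theta)\big)\le\varepsilon\quad\text{for all }i,j\text{ and all }\theta\ge0,$$

where $0<\varepsilon^{1/3}\le1/28$. Then some matching $\theta$ satisfies

$$\|J(R(\theta)-R(\theta^0))J\|\le220\,\varepsilon^{1/3}.$$

Its proof is given in Appendix A.

*Proof of Proposition 1.* We may assume $k<n$. Write $d=d^*$, $G=G(d)$ and $\lambda=\Lambda_k$. Put $\hat D=D\otimes I$ and $J=(\hat D+\lambda I)^{1/2}$. We add the fictitious damping $J^2$, round the assignment, and then remove the damping.

*Step 1: The fractional assignment.* Let $B_{ij}=d_i\,e_ie_i'\otimes H_j$ and

$$M_0=L\otimes I+\sum_{ij}\theta^0_{ij}B_{ij}=(L+D)\otimes I+D\otimes(\bar H-I).$$

By Lemma 3, $X=M_0^{-1}$ satisfies $\|X\|\le1/\lambda$. Since $\operatorname{sym}M_0\succeq\hat D$, both $X'\hat DX$ and $X\hat DX'$ are $\preceq\operatorname{sym}X$. It follows that

$$\|\hat D^{1/2}X\hat D^{1/2}\|\le1,\qquad\|\hat D^{1/2}X\|\le\lambda^{-1/2},\qquad\|X\hat D^{1/2}\|\le\lambda^{-1/2}.$$

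Let $Z$ be $\hat D^{1/2}$ stacked on $\lambda^{1/2}I$, so that $Z'Z=J^2$. All four blocks of $ZXZ'$ have norm at most one. Hence

$$\|JM_0^{-1}J\|=\|ZXZ'\|\le2.\tag{4}$$

*Step 2: Rounding.* Take $A=L\otimes I+J^2$ in Lemma 4. For every $\theta\ge0$, the matrix $R(\theta)^{-1}$ is $(L+D)\otimes I$ plus a block diagonal positive semidefinite matrix. Lemma 3 and admissibility give

$$\operatorname{tr}(B_{ij}R(\theta))=d_i\operatorname{tr}\big(H_jR(\theta)_{ii}\big)\le\nu m\,d_iG_{ii}\le\nu m/k=:\varepsilon.$$

Here $\varepsilon^{1/3}\le\delta/4000$, so Lemma 4 supplies a matching. Give each matched vehicle $i$ its sensor and the gain $d_i$. Give the remaining vehicles the remaining sensors and gain zero. For the resulting $M$, the matrices

$$T=J(M+J^2)^{-1}J,\qquad T_0=J(M_0+J^2)^{-1}J$$

satisfy $\|T-T_0\|\le\delta/18$.

*Step 3: Removing the damping.* We have $(I-T_0)^{-1}=I+JM_0^{-1}J$, which has norm at most 3 by (4). Thus $I-T$ is invertible, and its inverse has norm at most 6. Since $I-T=J(M+J^2)^{-1}MJ^{-1}$, the matrix $M$ is invertible and $(I-T)^{-1}=I+JM^{-1}J$. Therefore

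$$\lambda\|M^{-1}-M_0^{-1}\|\le\|(I-T)^{-1}-(I-T_0)^{-1}\|\le6\cdot\frac{\delta}{18}\cdot3=\delta.$$

This gives $\|M^{-1}\|\le(1+\delta)/\lambda$. ∎

*Proof of Proposition 2.* Put $k=m/(16r)$. If $k\ge n$, some $v\ne0$ is annihilated by every $H_j$. Then $M(\zeta\otimes v)=0$ and there is nothing to prove.

Let $k<n$, and write $d=d^*$, $G=G(d)$ and $\lambda=\Lambda_k$. Set $s=16\nu\lambda$ and

$$G^0=(sI+L)^{-1},\qquad G^s=(sI+L+D)^{-1},\qquad R=(sI+M)^{-1}.$$

Since $\operatorname{sym}M\succeq0$, we have $\|(sI+M)x\|^2\ge(s^2+\sigma(M)^2)\|x\|^2$. It therefore suffices to prove $s\|R\|\ge3/4$, which implies $\sigma(M)\le s$.

*Step 1: Diagonal entries.* Let $S=\{l:d_l<\bar b_l\}$. By Lemma 2, $1/G_{ll}=kd_l$ for $l\in S$. Two applications of the resolvent identity give

$$G=G^s+s(G^s)^2+s^2G^sGG^s.$$

Since $\operatorname{sym}(sI+L+D)\succeq sI$, both $s\|G^se_l\|^2$ and $s\|(G^s)'e_l\|^2$ are at most $G^s_{ll}$. Hence $G_{ll}\le(2+s\|G\|)G^s_{ll}=(2+16\nu)G^s_{ll}$. With $\chi=2\nu+\frac14$, this yields

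$$\frac{2r}{m\,G^s_{ll}}\le\chi\,d_l\qquad(l\in S).\tag{5}$$

*Step 2: The effect of the sensors on one walk.* Apply Lemma 3 with $A=sI+L$ and $N_l=b_lH_{\pi(l)}$. Write $w=w_A$ and $\tau(\gamma)=\operatorname{tr}Y(\gamma)/m\in[-1,1]$. Let $n_l(\gamma)$ be the number of visits of $\gamma$ to $l$. We claim that

$$1-\tau(\gamma)\le\frac{2r}m\sum_{l\in S}\mathbf 1\{n_l(\gamma)>0\}+\sum_{l\notin S}\frac{\nu d_l\,n_l(\gamma)}{A_{ll}+d_l}.\tag{6}$$

For $l\notin S$ we have $\operatorname{tr}N_l\le\nu md_l$. Concavity of $t\mapsto t/(A_{ll}+t)$ gives

$$\frac1m\operatorname{tr}(I-Y_l)\le\frac{\nu d_l}{A_{ll}+\nu d_l}\le\frac{\nu d_l}{A_{ll}+d_l}.$$

Replace the factors $Y_l$ with $l\notin S$ in $Y(\gamma)$ by the identity, one at a time. All factors are contractions, so each replacement changes the trace by at most $\operatorname{tr}(I-Y_l)$. This accounts for the second sum in (6).

The remaining product $Y_S$ fixes every vector that is annihilated by $N_l$ for all visited $l\in S$. Thus the rank of $I-Y_S$ is at most $r$ times the number of *distinct* visited vertices of $S$. Its norm is at most 2, so its trace is at most twice its rank. This proves (6).

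*Step 3: Summation over walks.* Put

$$\omega(\gamma)=\prod_l\left(\frac{A_{ll}}{A_{ll}+d_l}\right)^{n_l(\gamma)}\in(0,1],$$

so that $w\omega=w_{A+D}$. Splitting a walk at its first visit to $l$, or at a marked visit to $l$, gives respectively

$$\sum_{\gamma:i\to j}w\omega\,\mathbf 1\{n_l>0\}=\frac{G^s_{il}G^s_{lj}}{G^s_{ll}},\qquad\sum_{\gamma:i\to j}\frac{w\omega\,n_l}{A_{ll}+d_l}=G^s_{il}G^s_{lj}.$$

Since $\tau\ge-1$, we have $\tau\ge2\omega-1-\omega(1-\tau)$. Define $\bar R_{ij}=\operatorname{tr}(R_{ij})/m=\sum_{\gamma:i\to j}w\tau$. By (5), (6) and $\nu\le\chi$,

$$\bar R\ge2G^s-G^0-\chi\,G^sDG^s\quad\text{entrywise}.\tag{7}$$

Also $\|\bar R\|\le\|R\|$, since $\bar R$ is an average of $m$ principal submatrices of $R$.

*Step 4: The test vectors.* Let $g=s\|G^s\|\le1$. Since $\sigma(sI+L+D)\le s+\lambda$, we have $1-g\le1/(1+16\nu)$. As $G^s$ is entrywise positive, there are nonnegative unit vectors $u,v$ with $sG^sv=gu$ and $s(G^s)'u=gv$.

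The vector $y=G^sv$ satisfies $y'Dy+s\|y\|^2\le y'v\le\|y\|$. Hence $s\,y'Dy\le g-g^2\le1-g$. The same bound holds for $y=(G^s)'u$, so the Cauchy–Schwarz inequality gives $s\,u'G^sDG^sv\le1-g$.

Finally, $s\|G^0\|\le1$. Testing (7) against $u$ and $v$ yields

$$s\|R\|\ge1-(2+\chi)(1-g)\ge1-\frac{9/4+2\nu}{1+16\nu}\ge\frac34.\qquad∎$$

### 3.3 Rates independent of the network size

**Corollary 1.** Let the stock be tight, let $m\ge2$ and $\bar b_i=b$, and let Assumption 2 hold.

(a) If the graph is balanced and all nonzero weights are at least one, then $\sigma^*\ge c\min\{b,\alpha/m^2\}$ for an absolute constant $c>0$.

(b) On the following graphs with unit weights and $n\ge Cm$, we have $\sigma^*\asymp\min\{b,\alpha\psi(m)\}$. The constant $C$ and the implied constants depend only on the dimension of the torus.

| Graph | $\psi(m)$ |
|---|---|
| undirected ring | $1/m^2$ |
| undirected torus $\mathbb Z_N^2$ | $1/(m\log m)$ |
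| undirected torus $\mathbb Z_N^p$, $p\ge3$ | $1/m$ |
| directed ring | $1/m$ |

Thus the bound in (a) is attained, up to a constant, by the undirected ring.

*Proof.* (a) Since $\sigma(M)\ge\lambda_{\min}(\operatorname{sym}M)$, we may symmetrize the graph. The edge weights in $L$ are then at least $a=\alpha/2$. Put $k=C_0m$.

Suppose that $n\ge2k$, and let $d=\min\{b,a/(4k^2)\}$. By symmetry,

$$1/G_{ii}=\min\{y'(L+dI)y:\ y_i=1\}.$$

Choose a tree on $2k$ vertices that contains $i$. Let $E$ be the sum of the squared differences of $y$ along its edges, and put $t=\sqrt{2kE}$. Then $|y_j-1|\le t$ on the tree, so

$$y'(L+dI)y\ge\frac{at^2}{2k}+2kd(1-t)_+^2\ge2kd\big(t^2+(1-t)_+^2\big)\ge kd.$$

The constant vector $d$ is therefore $k$-admissible, and Proposition 1 gives $\sigma^*\ge d/2$.

Suppose that $n<2k$. Take any assignment, full gains, and a spanning tree with root $o$. For $x\in\mathbb R^{nm}$, let $E$ be the sum of squared differences along the tree, and put $U=\sum_ix_i'H_{\pi(i)}x_i$. Cauchy–Schwarz along tree paths and $\sum_jH_j=nI$ give

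$$\sum_i\|x_i-x_o\|^2\le n^2E,\qquad\sum_i(x_i-x_o)'H_{\pi(i)}(x_i-x_o)\le n^2E.$$

Hence $n\|x_o\|^2\le2U+2n^2E$ and $\|x\|^2\le4U+6n^2E$. Since $x'Mx\ge aE+bU$, we obtain $\sigma(M)\ge\min\{b/4,\,a/(24k^2)\}$.

(b) We use (3). For $k\ge2$, an admissible constant $d$ satisfies $d\le L_{ii}$, because $\varphi(d)\ge d/(L_{ii}+d)$. Put $u=d/\alpha$, which is therefore bounded.

On the directed ring, with $\varrho=1/(1+u)$,

$$\varphi(d)=\frac{1-\varrho}{1-\varrho^n}\asymp\frac1n+u.$$

On $\mathbb Z_N^p$ we have $\varphi(d)=\int_0^\infty ue^{-ut}P(t)^p\,dt$, where

$$P(t)=\frac1N\sum_{j=0}^{N-1}e^{-4t\sin^2(\pi j/N)}\asymp\frac1N+\frac1{\sqrt{1+t}}.$$

Thus $\varphi(d)$ is of order $1/n$ plus $\sqrt u$, $u\log(2+1/u)$ or $u$, for $p=1$, $p=2$ and $p\ge3$ respectively. It follows that $\Lambda_k\asymp\min\{b,\alpha\psi(k)\}$ when $k\ge2$ and $n/k$ is large enough.

Now (1) gives the lower bound for all $m$, and the upper bound for $m\ge32$. For $2\le m<32$, we still have $\sigma(M)\le16b$. Testing $M$ on $e_i\otimes v$ with $H_{\pi(i)}v=0$ also gives $\sigma(M)\le\|Le_i\|=O(\alpha)$. ∎

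## 4 Illustrative Examples

The following examples are exact calculations. Let $m\ge2$ divide $n\ge3$, and take $n/m$ copies of each coordinate sensor $m\,e_ce_c'$. This stock is tight, and $M$ splits into $m$ scalar matrices. All gains equal $b$.

### 4.1 The undirected ring

If equal sensors are placed consecutively, each coordinate is unsensed on an arc of $n-n/m$ vehicles. A sine function supported on this arc shows that, for every $b$,

$$\sigma(M)\le4\alpha\sin^2\frac{\pi}{2(n-n/m+1)}=O(\alpha/n^2).$$

If the sensor types are interleaved periodically, the unsensed arcs have length $m-1$. As $b\to\infty$, the matrix $M^{-1}$ tends to the inverse of the principal submatrix on these arcs, padded with zeros. Therefore

$$\sigma(M)\to4\alpha\sin^2\frac\pi{2m}.\tag{8}$$

### 4.2 The directed ring

With the same interleaving, each unsensed arc gives a bidiagonal matrix of size $m-1$, with entries $\alpha$ and $-\alpha$. Its smallest singular value gives

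$$\sigma(M)\to2\alpha\sin\frac\pi{4m-2}.\tag{9}$$

For $m=2$, the limits (8) and (9) are $2\alpha$ and $\alpha$. The directed graph is slower, as in the planar simulations of Li et al. The order reverses at $m=6$, and at $m=100$ the value (9) is about 16 times the value (8).

Corollary 1 shows that these orders in $m$ are not special to coordinate sensors. On long rings, every tight stock attains them with a suitable assignment and gains, and none exceeds them.

## 5 Conclusion

For quadratic fields with a common maximizer, we have bounded the best rate of the averaged system (2) from both sides on every strongly connected digraph. Both bounds use the same scalar profile. For tight stocks they give the exact order of the rate on long rings and large tori, and a rate independent of the network size on balanced graphs with weights at least one.

Three questions remain open here. We do not know whether Proposition 1 holds on digraphs with all gains at their limits, or whether its rate is attainable there without the washout filter. The two scales also differ by a factor that grows with the sensor rank. Finally, we give no efficient construction of the assignment; the algorithms of Jadbabaie, Saberi and Sra (2026) are a natural starting point.

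## Appendix A. Proof of Lemma 4

We use the following theorem. Marcus, Spielman and Srivastava (2015) proved it for rank one. The extension to all ranks was announced by M. Cohen; see Brändén (2018, Theorem 6.1) and Bownik (2024, Theorem 1.1).

**Theorem A.** Let $X_1,\dots,X_p$ be independent positive semidefinite random matrices, each taking finitely many values. Suppose that $\sum_i\mathbb EX_i\preceq I$ and $\mathbb E\operatorname{tr}X_i\le\epsilon$ for all $i$. Then $\|\sum_iX_i\|\le(1+\sqrt\epsilon)^2$ with positive probability.

We may split $I-\sum_i\mathbb EX_i$ into deterministic summands of trace at most $\epsilon$ and add them to the family. Hence some outcome also satisfies

$$\sum_iX_i\preceq\sum_i\mathbb EX_i+(2\sqrt\epsilon+\epsilon)I.\tag{A.1}$$

We first record a consequence for symmetric matrices, for which we claim no novelty.

**Lemma 5.** Let $\mathcal E$ be the edge set of a bipartite multigraph with maximum degree at most $2p$, where $p$ is a positive integer. Let $F_e\succeq0$ satisfy $\sum_eF_e\preceq I$ and $\operatorname{tr}F_e\le t^3$, where $0<t\le1/20$. Then there are signs $s_e=\pm1$ such that $\|\sum_es_eF_e\|\le7t$ and the edges with $s_e=1$ have maximum degree at most $p$.

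*Proof.* At each vertex, pair up the incident edges, leaving at most one unpaired. Say that paired edges *conflict*. A conflict-free set has maximum degree at most $p$. The conflict graph on $\mathcal E$ is a union of two matchings, one from each side of the bipartition. Its components are therefore paths and even cycles.

Put $K=\lceil1/t\rceil\le1.05/t$. Cut each component into runs of $K$ consecutive elements and a shorter remainder. For each run let $X=KF_e$, where $e$ is uniform in the run. By Theorem A, we can pick one element from each run so that the picked matrices have a sum of norm at most

$$(1+\sqrt{Kt^3})^2/K\le1.2\,t.$$

Give the picked elements the sign $-1$ and remove them.

Each remaining component has fewer than $3K$ elements. Color it properly with two colors, and let $F^0,F^1$ be the sums over the color classes. Let $X$ equal $2\operatorname{diag}(F^0,F^1)$ or $2\operatorname{diag}(F^1,F^0)$ with equal probability, independently over components. Then $\operatorname{tr}X\le6Kt^3\le6.3t^2$, and the expectations sum to at most $I$.

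Take an outcome satisfying (A.1). Give the sign $+1$ to the classes in the first block and $-1$ to those in the second. If $S^+$ and $S^-$ are the corresponding sums, then $2S^\pm\preceq S^++S^-+5.4\,tI$. Hence $\|S^+-S^-\|\le5.4t$, and the total error is at most $7t$. The positive edges are conflict-free. ∎

*Proof of Lemma 4.*

*Step 1: The halving scheme.* Join each row $i$ to each column $j$ by $\lfloor2^N/n\rfloor$ parallel edges, and call the edge set $\mathcal E_N$. We construct $\mathcal E_N\supset\dots\supset\mathcal E_0$ such that $\mathcal E_\ell$ has maximum degree at most $2^\ell$. Let $\theta_\ell$ be the array obtained by giving each edge of $\mathcal E_\ell$ the weight $2^{-\ell}$, and put $R_\ell=R(\theta_\ell)$. The final array is a matching. Since $\theta_N\to\theta^0$, we may fix $N$ so large that

$$\|J(R_N-R(\theta^0))J\|\le\varepsilon^{1/3}.$$

*Step 2: Choice of the signs.* Suppose that $\mathcal E_\ell$ is given, with $\ell\ge1$. For an edge $e$ joining $i$ and $j$, put $C_e=2^{-\ell}B_{ij}$. Define

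$$Q=J^2+\sum_{e\in\mathcal E_\ell}C_e,\qquad T=Q^{1/2}R_\ell Q^{1/2},\qquad\hat C_e=Q^{-1/2}C_eQ^{-1/2}.$$

Then $\sum_e\hat C_e\preceq I$ and $\operatorname{sym}(T^{-1})\succeq I$. The latter implies

$$T'T\preceq\operatorname{sym}T,\qquad TT'\preceq\operatorname{sym}T,\qquad\|T\|\le1.$$

Consider the positive semidefinite matrices

$$F_e=\frac12\begin{bmatrix}T\\T'\end{bmatrix}\hat C_e\begin{bmatrix}T'&T\end{bmatrix}.$$

They satisfy $\sum_eF_e\preceq I$ and

$$\operatorname{tr}F_e=\tfrac12\operatorname{tr}\big(\hat C_e(T'T+TT')\big)\le\operatorname{tr}(\hat C_eT)=\operatorname{tr}(C_eR_\ell)\le2^{-\ell}\varepsilon.$$

Apply Lemma 5, and let $\mathcal E_{\ell-1}$ consist of the positive edges. Put $\Delta=\sum_es_e\hat C_e$, so that $\|\Delta\|\le1$. The upper right block of $\sum_es_eF_e$ is $\frac12T\Delta T$. Hence

$$\eta:=\|T\Delta T\|\le14\,(2^{-\ell}\varepsilon)^{1/3}\le\tfrac12.$$

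*Step 3: Change of the inverse.* The matrix $\tilde T=Q^{1/2}R_{\ell-1}Q^{1/2}$ satisfies $\tilde T^{-1}=T^{-1}+\Delta$. The perturbation $\Delta$ need not be small. However, two applications of the resolvent identity give

$$\tilde T-T=-T\Delta T\,(I-\Delta\tilde T).$$

Thus $\|\tilde T-T\|\le\eta(2+\|\tilde T-T\|)$, and so $\|\tilde T-T\|\le4\eta$. Since $J^2\preceq Q$, it follows that

$$\|J(R_{\ell-1}-R_\ell)J\|\le56\cdot2^{-\ell/3}\varepsilon^{1/3}.$$

The sum over $\ell\ge1$ is less than $216\,\varepsilon^{1/3}$. Adding the error of Step 1 completes the proof. ∎
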